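# Necessary and Sufficient Conditions for Load and Renewable-Following Control of Differential Algebraic Power System Models without Actuator Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nugroho and Taha gave a sufficient matrix inequality for stabilizing a nonlinear differential algebraic equation (NDAE) model of a power network under quadratic bounds on its nonlinearities. This paper first replaces that inequality with a necessary and sufficient condition for quadratic stabilization. It then removes the bounds. The setting is a possibly lossy network with fourth-order generators and no actuator limits, whose loads and renewables vary arbitrarily fast in a compact convex set. We prove that some controller with uniformly bounded signals keeps the network uniformly of index one if and only if the network equations have a regular solution branch over that set, with rotor angles and transient voltages frozen. Whenever this holds, an explicit decentralized linear gain containing no model data also succeeds, and it gives input-to-state stability at any prescribed exponential rate. Finally, the smallest linear gain that holds the angles and transient voltages within $\varepsilon$ of their schedule has norm of order $\varepsilon^{-4/3}$, provided the loads can move the generator powers independently. The decentralized gain attains this order.

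## I. Introduction

Wind, solar generation and fluctuating demand move a power network away from the operating point for which it was scheduled. Load and renewable-following control (LRFC) uses the exciters and governors to restore synchronous frequency without knowing the new injections. In an NDAE model the controller has a second task: the power flow equations must remain solvable throughout the transient.

Nugroho and Taha [1] proposed a linearization-free approach to LRFC, building on the design of Šiljak, Stipanović and Zečević [2] by linear matrix inequalities (LMIs). Their main theorem gives a sufficient condition for asymptotic stability. It assumes that *(i)* the nonlinearities are quadratically bounded, *(ii)* a post-disturbance equilibrium exists, *(iii)* the load is constant after the disturbance, and *(iv)* the trajectory remains in a region where the model has index one. For singular systems with a single lumped bound, an exact LMI for quadratic stability is due to Lu and Ho [3].

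Other work treats robust feedback for richer device models [4], contraction [5], dissipativity [6], and excitation control of structure-preserving models [7]. The closest recent result is by Yang, Yang and Liu [8]. They give decentralized sufficient conditions for the stability of an equilibrium set, assuming that the set is nonempty and that every bus has a differential passivity property. Barrier function methods [9], [10] enforce safety constraints inside a region that is assumed regular. The impasse surface, on which index one is lost, is studied in [11]–[13]. To our knowledge, these works do not determine which load sets can be followed by some controller, or how large a gain is needed.

The contributions of this paper are as follows.

- **An exact form of the theorem of [1].** Under the same quadratic bounds, Theorem 1 characterizes all quadratically stabilizing gains, and it strictly contains [1, Theorem 1]. It also shows that the inequality in [1] has no solution for the power network matrices given there.
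- **A necessary and sufficient condition for LRFC.** For the network model without actuator limits, Theorems 2 and 3 dispense with assumptions *(i)*–*(iv)*. One static condition decides whether arbitrarily fast loads in a compact convex set can be followed, and a decentralized linear law suffices whenever they can. Corollary 1 identifies the largest robust region of attraction.
- **The optimal order of the gain.** Theorem 4 proves that the exponent $4/3$ is optimal among static linear gains, under a nondegeneracy condition on the load set. The usual high-gain pole scaling gives $3/2$.

Using high gain against interconnections and disturbances is a classical idea [14], [15], and rotor angle feedback is a form of decentralized integral frequency control [16]. What we add is the invariance of the regular branch, the matching converse, and the scaling of the gain with its lower bound.

Section II describes the model, Section III states the results, and Section IV gives analytical case studies. Section V concludes. The main proofs are in the appendices.

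**Notation.** The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ also denote the induced matrix norms. The imaginary unit is $\mathrm j$, the all-ones vector is $\mathbf 1$, and $*$ marks a symmetric block. We write $a=\Theta(b)$ if $a/b$ eventually lies between two positive constants.

## II. Power Network Dynamics

We use the model of [1], with $N$ buses and $G$ generators. Generator $i$ obeys

$$
\begin{aligned}
\dot\delta_i&=\omega_i-\omega_0,\\
M_i\dot\omega_i&=T_{Mi}-P_{Gi}-D_i(\omega_i-\omega_0),\\
T'_{d0i}\dot E'_i&=-\tfrac{x_{di}}{x'_{di}}E'_i+\tfrac{x_{di}-x'_{di}}{x'_{di}}v_i\cos\varphi_i+E_{fdi},\\
T_{CHi}\dot T_{Mi}&=-T_{Mi}-\tfrac1{R_{Di}}(\omega_i-\omega_0)+T_{ri}.
\end{aligned}\tag{1}
$$

The states are the rotor angle, rotor speed, transient voltage and mechanical torque. The bus voltage is $V_i=v_ie^{\mathrm j\theta_i}$, and $\varphi_i:=\delta_i-\theta_i$. The parameters of every machine lie in a compact set $\mathcal P$, on which $D_i\ge0$ and the other parameters are positive. With $b_i^\pm:=\frac12(1/x'_{di}\pm1/x_{qi})$, the generated powers are

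$$
\begin{aligned}
P_{Gi}&=\tfrac{E'_iv_i}{x'_{di}}\sin\varphi_i-b_i^-v_i^2\sin2\varphi_i,\\
Q_{Gi}&=\tfrac{E'_iv_i}{x'_{di}}\cos\varphi_i-b_i^+v_i^2-b_i^-v_i^2\cos2\varphi_i.
\end{aligned}\tag{2}
$$

Let $q$ collect the load and renewable powers, let $S_i(q)$ be their net complex injection at bus $i$, and let $Y$ be the admittance matrix. The power balance is

$$
P_{Gi}+\mathrm jQ_{Gi}+S_i(q)=V_i\,\overline{(YV)_i},\qquad i=1,\dots,N,\tag{3}
$$

where generator terms vanish at buses without a generator.

Put $x_d=(\delta,\omega,E',T_M)$, $x_a=(P_G,Q_G,v,\theta)$, $x=(x_d,x_a)$ and $u=(E_{fd},T_r)$. Then (1)–(3) take the form

$$
E_d\dot x_d=A_dx_d+G_df_d+B_du+h\omega_0,\qquad 0=A_ax_a+G_af_a+B_aq,\tag{4}
$$

with $E_d=I$ and $f_d=(P_G,\{v_i\cos\varphi_i\})$. The vector $f_a$ collects the nonlinear terms of (2) and (3). Both nonlinearities depend on $x_d$ only through

$$
y:=Cx_d:=(\delta,E').
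$$

Write the algebraic equation as $g(y,x_a,q)=0$. The model has index one on the *regular set*

$$
\mathcal M:=\{(y,x_a,q):\ g=0,\ \det(\partial g/\partial x_a)\ne0\}.
$$

A *branch* over a set $\mathcal D$ of pairs $(y,q)$ is a continuous map $\zeta$ with $(y,\zeta(y,q),q)\in\mathcal M$ on $\mathcal D$. A branch over a compact set extends to a smooth branch over a neighborhood (Lemma 1), which we also call $\zeta$.

## III. State Feedback Design for NDAEs

### A. Feedback Strategy for LRFC

A *schedule* is an equilibrium $(x^k,u^k,q^k)$ of (4), computed for a forecast $q^k$. As in [1], the control law is

$$
u=u^k+K_d(x_d-x_d^k),\tag{5}
$$

and we set $A_c:=A_d+B_dK_d$. The actual injections lie in a compact convex set $\mathcal Q$ containing $q^k$. A *load signal* is any piecewise continuous function with values in $\mathcal Q$.

A solution is *on* $\zeta$ if $x_a(t)=\zeta(y(t),q(t))$. For a continuous load signal, the implicit function theorem keeps a continuous solution on its initial branch as long as $(y,q)$ stays in the open domain of that branch. At a jump of $q$, we adopt the convention that the solution stays on its branch.

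### B. Stabilization under Quadratic Bounds

In this subsection the matrices in (4) are arbitrary, with $E_d$ nonsingular. Deviations from a closed-loop equilibrium satisfy

$$
E_d\dot{\check x}_d=A_c\check x_d+G_dw_d,\qquad0=A_a\check x_a+G_aw_a,\tag{6}
$$

where $w_d$ and $w_a$ are the increments of $f_d$ and $f_a$. The bounds assumed in [1] are

$$
\begin{aligned}
\|w_d\|_2^2&\le\|H_d^d\check x_d\|_2^2+\|H_a^d\check x_a\|_2^2,\\
\|w_a\|_2^2&\le\|H_d^a\check x_d\|_2^2+\|H_a^a\check x_a\|_2^2.
\end{aligned}\tag{7}
$$

Let $\hat A=\mathrm{Blkdiag}(A_c,A_a)$ and $\hat G=\mathrm{Blkdiag}(G_d,G_a)$, and let $\check x^\top\bar H\check x$ be the sum of the right-hand sides of (7). After a Schur complement, [1, Theorem 1] asks for $\bar\epsilon>0$ and a nonsingular $Q=\begin{bmatrix}Q_1&0\\Q_2&Q_3\end{bmatrix}$ such that

$$
\hat AQ+Q^\top\hat A^\top+\bar\epsilon\hat G\hat G^\top+\bar\epsilon^{-1}Q^\top\bar HQ\prec0,\qquad E_d^\top Q_1^{-1}=Q_1^{-\top}E_d\succ0.\tag{8}
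$$

Here the block printed as $\bar H_d^{1/2}Q_3$ in [1] is read as $\bar H_a^{1/2}Q_3$, as its dimensions require.

Call $(\check x_d,\check x_a,w_d,w_a)$ *admissible* if it satisfies (7) and the algebraic equation in (6). Call $K_d$ *quadratically stabilizing* if there are $P\succ0$ and $c>0$ such that every admissible quadruple satisfies

$$
\|\check x_a\|_2\le c\|\check x_d\|_2,\qquad2\check x_d^\top PE_d^{-1}(A_c\check x_d+G_dw_d)\le-\|\check x_d\|_2^2.\tag{9}
$$

Both states then decay exponentially along every solution that obeys (7).

**Theorem 1.** *A gain $K_d$ is quadratically stabilizing if and only if the following two conditions hold.*

1. *The matrix $A_a$ is nonsingular, and $Z:=A_a^{-1}G_a$ satisfies $\Pi:=I-(H_a^aZ)^\top H_a^aZ\succ0$.*
2. *With $\gamma:=\|H_a^dZ\Pi^{-1/2}\|_2$ and $H:=\begin{bmatrix}H_d^d\\ \gamma H_d^a\end{bmatrix}$, we have $K_d=WX^{-1}$ for some $X\succ0$ and $W$ satisfying*

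$$
\begin{bmatrix}(A_dX+B_dW)E_d^\top+E_d(A_dX+B_dW)^\top+G_dG_d^\top&*\\HXE_d^\top&-I\end{bmatrix}\prec0.\tag{10}
$$

*Every gain satisfying (8) is quadratically stabilizing.*

The proof is in Appendix A. The gap between (8) and (10) is unbounded. Take scalar data with $E_d=B_d=G_d=G_a=H_d^a=1$, $A_a=-1$ and $A_d=H_d^d=H_a^a=0$. The lower diagonal block of (8) forces $|H_a^d|<1$. Theorem 1 accepts every $H_a^d$, with any $K_d<-|H_a^d|$.

**Remark 1.** In the power network matrices of [1, Appendix A], the columns of $A_a$ that multiply $(v,\theta)$ are zero. Condition 1 therefore fails, and (8) is infeasible for every network and all bounding matrices. This can also be seen directly, by testing the lower diagonal block of (8) on a vector in $\ker A_a^\top$. The observation concerns the certificate, not the simulations in [1]. It shows that a stability proof for this model needs more information than (7).

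### C. Stabilization without Quadratic Bounds

We return to the network (1)–(3). The following static condition will replace (7) and (8).

**Definition 1.** A pair $(y,x_a)$ is *$\mathcal Q$-regular* if there is a branch $\zeta$ over $\{y\}\times\mathcal Q$ with $\zeta(y,q^k)=x_a$. The set of these pairs is $\mathcal S$.

We compare it with a weak dynamic requirement.

**Definition 2.** A state $x^0$ *withstands* $\mathcal Q$ if there are $t_1>0$, $b<\infty$ and a compact $\mathcal K\subset\mathcal M$ with the following property. For every Lipschitz load signal with $q(0)=q^k$, some measurable input produces a continuous solution from $x^0$ on $[0,t_1]$ with $\|x_d\|_\infty\le b$, $\|u\|_\infty\le b$ and $(y,x_a,q)\in\mathcal K$.

The input in Definition 2 may be centralized and nonlinear, and it may depend on the future of the load. No convergence is required. The constants must be the same for all ramp rates.

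For a desired decay rate $\alpha>0$, set $\lambda:=\alpha+1$. Let $K(\kappa)$ be the gain for which (5) reads

$$
\boxed{\begin{aligned}
E_{fdi}&=E_{fdi}^k-\kappa^3(E'_i-E_i'^k),\\
T_{ri}&=T_{ri}^k-\kappa^4\big[\lambda(\delta_i-\delta_i^k)+\omega_i-\omega_0\big]-\kappa\,(T_{Mi}-T_{Mi}^k).
\end{aligned}}\tag{11}
$$

Each machine uses only its own states, and the coefficients are the same at all machines. The main result is the following.

**Theorem 2.** *Consider (1)–(3), a schedule, and a compact convex set $\mathcal Q\ni q^k$. The following statements are equivalent.*

1. *The pair $(y^k,x_a^k)$ is $\mathcal Q$-regular.*
2. *The state $x^k$ withstands $\mathcal Q$.*
3. *For all $\alpha,\varepsilon>0$ and all sufficiently large $\kappa$, the law (11) has these properties:*
   - *Every continuous load signal with $q(0)=q^k$ gives a unique continuous solution from $x^k$ on $[0,\infty)$.*
   - *These solutions are uniformly bounded and keep $(y,x_a,q)$ in one compact subset of $\mathcal M$.*
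   - *They satisfy $\|y-y^k\|_\infty\le\varepsilon$ and $\|\omega-\omega_0\mathbf 1\|_\infty\le\varepsilon$ at all times.*
   - *If $q$ is eventually constant, the solution converges at rate $e^{-\alpha t}$ to an equilibrium with $\omega=\omega_0\mathbf 1$.*

Sufficiency follows from a quantitative statement, in which one gain serves a whole operating region. Let $\mathcal Y=\mathcal Y_\delta\times\mathcal Y_E$, where $\mathcal Y_\delta$ is compact and convex and $\mathcal Y_E$ is a compact box. Let $\zeta$ be a branch over $\mathcal Y\times\mathcal Q$. Write $\mathcal Y_r$ for the closed $r$-neighborhood of $\mathcal Y$ in $\|\cdot\|_\infty$, and choose $r>0$ so that the open domain of the extended branch contains $\mathcal Y_r\times\mathcal Q$. Define $\Phi(y,q):=f_d(y,\zeta(y,q))$ and

$$
L:=\max_{\mathcal Y_r\times\mathcal Q}\|\partial\Phi/\partial y\|_\infty,\qquad\Delta:=\operatorname{diam}_\infty\Phi(\mathcal Y_r\times\mathcal Q).\tag{12}
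$$

Both numbers are finite, and neither has to be small.

**Theorem 3.** *There are constants $\kappa_0$ and $\beta$, depending only on $\alpha$ and $\mathcal P$, with the following property. In the setting above, let $\rho\ge0$ and*

$$
\kappa\ge\kappa_0,\qquad\kappa^3\ge2\beta L,\qquad\beta(\rho\kappa^{-2}+\Delta\kappa^{-3})<r.\tag{13}
$$

*Apply (11) with any schedule on $\zeta$ such that $(y^k,q^k)\in\mathcal Y\times\mathcal Q$. Suppose that $y(0)\in\mathcal Y$ and $\|x_d(0)-x_d^k\|_\infty\le\rho$.*

*(a) Every load signal gives a unique solution on $\zeta$. These solutions exist for all $t\ge0$, are uniformly bounded, and satisfy $y(t)\in\mathcal Y_r$.*

*(b) For every $q^e\in\mathcal Q$, the closed loop has exactly one equilibrium $x^e$ on $\zeta$ with $y^e\in\mathcal Y_r$. It satisfies $\omega^e=\omega_0\mathbf 1$.*

*(c) There is a constant $c$, independent of the schedule, the initial state, the load signal and $q^e$, such that*

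$$
\|x(t)-x^e\|_\infty\le ce^{-\alpha t}\|x_d(0)-x_d^e\|_\infty+c\sup_{0\le t'\le t}e^{-\alpha(t-t')}\|q(t')-q^e\|_\infty.\tag{14}
$$

*(d) If $x_d(0)=x_d^k$, then at all times*

$$
\|y-y^k\|_\infty\le\beta\Delta\kappa^{-3},\qquad\|\omega-\omega_0\mathbf 1\|_\infty\le\beta\Delta\kappa^{-1}.
$$

Theorem 3 is proved in Appendix B and Theorem 2 in Appendix C. The network enters (13) only through $r$, $L$ and $\Delta$.

**Remark 2.** These proofs use only the smoothness of $g$, not its form. They therefore cover smooth voltage-dependent loads, and also varying line admittances if these are appended to $q$.

### D. Implementation with Set-Point Updates

The algorithm in [1] keeps the gain fixed and updates the schedule. With suitable updates, this architecture attains the largest possible region of attraction.

Let $x^0$ satisfy the algebraic equations for $q^k$. A causal controller *transfers $x^0$ to $x^k$ robustly* if two conditions hold. First, it produces continuous solutions that keep $x_d$ and $u$ bounded and $(y,x_a,q)$ in a compact subset of $\mathcal M$, uniformly over $t\ge0$ and over Lipschitz load signals with $q(0)=q^k$. Second, $x(t)\to x^k$ when $q\equiv q^k$.

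**Corollary 1.** *Some causal controller transfers $x^0$ to $x^k$ robustly if and only if $(y^0,x_a^0)$ and $(y^k,x_a^k)$ lie in the same path component of $\mathcal S$. In that case (11) does so, with a single $\kappa$ and finitely many schedule updates at predetermined times.*

The proof is in Appendix C.

### E. The Smallest Gain

The design in [1] minimizes a matrix norm in order to keep the gain small. We now determine how small the gain can be.

Let $(y^k,x_a^k)$ be $\mathcal Q$-regular with branch $\zeta$, and let $\Phi_P$ be the $P_G$ component of $\Phi$. For small $\varepsilon$, consider the gains for which every load signal gives a solution on $\zeta$ from $x_d^k$ with $\|y(t)-y^k\|_\infty\le\varepsilon$ for all $t\ge0$. Let $k_*(\varepsilon)$ be the infimum of $\|K_d\|_2$ over these gains.

**Theorem 4.** *(a) Suppose that the map $q\mapsto\Phi_P(y^k,q)$, restricted to $\mathcal Q$, has a derivative of rank $G$ at some relative interior point. Then*

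$$
k_*(\varepsilon)=\Theta(\varepsilon^{-4/3})\qquad(\varepsilon\to0).
$$

*If each machine may use only its own states, the same conclusion holds whenever this map is nonconstant.*

*(b) For the generator matrices of (1) and $H=\Lambda C$, the infimum of $\|K_d\|_2$ over the gains given by (10) is $\Theta(\Lambda^{4/3})$ as $\Lambda\to\infty$. The constants depend only on $\mathcal P$.*

*In both parts, $K(\kappa)$ attains the optimal order.*

The proof is in Appendix D. For comparison, placing all three mechanical poles at a distance of order $\sigma$ gives attenuation $\sigma^{-2}$ with gain $\sigma^3$, that is, the exponent $3/2$. The law (11) instead leaves one pole near $-\lambda$. The other two have real parts of order $\kappa$ and imaginary parts of order $\kappa^2$.

## IV. Analytical Case Studies

### A. An Exact Load Limit

Consider one machine with $x_q=x'_d=:x'$ supplying an active load $p\in[0,\bar p]$ at its terminal, with $Y=0$. For $v\ne0$, equations (2) and (3) give

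$$
v=E'\cos\varphi,\qquad\sin2\varphi=2x'p/E'^2.
$$

At a solution, the Jacobian of $(P_G,Q_G)$ in $(v,\varphi)$ has determinant $E'^2v\cos(2\varphi)/x'^2$. A schedule with $v^k>0$ and $0\le\varphi^k<\pi/4$ is therefore $\mathcal Q$-regular exactly when $\bar p<(E'^k)^2/(2x')$.

Take $x'=0.5$ and $p^k=v^k=1$, so that $(E'^k)^2=1.25$. The law (11), with $\kappa$ large enough, follows every load signal if $\bar p<1.25$. If $\bar p\ge1.25$, no controller meets Definition 2. Yet every constant load $0\le p<2$ has a regular operating point with $v=1$. Steady-state feasibility of each load is thus not sufficient for LRFC.

### B. A Test for Lossy Networks

Definition 1 can be checked by adapting the fixed-point argument of [17], [18] to salient machines. Fix $y$, and define a real-linear map $\mathcal A$ on $\mathbb C^N$ and a vector $J$ by

$$
(\mathcal AV)_i=(YV)_i-\mathrm jb_i^+V_i-\mathrm jb_i^-e^{2\mathrm j\delta_i}\bar V_i,\qquad J_i=-\mathrm jE'_ie^{\mathrm j\delta_i}/x'_{di},
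$$

with generator terms omitted at the other buses. Suppose that $\mathcal A$ is invertible and that $V^0:=\mathcal A^{-1}J$ has no zero entry. Let $\mathcal Z_{il}$ be the real $2\times2$ blocks of $\mathcal A^{-1}$, and let $\mathcal B:=\{V:|V_i-V_i^0|\le|V_i^0|/2\text{ for all }i\}$.

**Proposition 1.** *Suppose that*

$$
\xi:=\max_{q\in\mathcal Q}\max_i\sum_l\frac{\|\mathcal Z_{il}\|_2\,|S_l(q)|}{|V_i^0|\,|V_l^0|}<\frac14.
$$

*Then every solution $(y,x_a)$ for $q^k$ with $v>0$ and $V\in\mathcal B$ is $\mathcal Q$-regular.*

*Proof.* Substitute (2) into (3), divide by $V_i$ and conjugate. On $\mathcal B$, the equations become

$$
V=\mathcal T(V):=V^0+\mathcal A^{-1}\big\{\overline{S_l/V_l}\big\}_l.
$$

In the norm $\max_i|V_i|/|V_i^0|$, the map $\mathcal T$ sends $\mathcal B$ into the ball of radius $2\xi$ about $V^0$, and its derivative has norm at most $4\xi<1$. It therefore has a unique fixed point in $\mathcal B$, which is continuous in $q$, and $I-\partial\mathcal T/\partial V$ is nonsingular there. The transformations of the equations are invertible, and polar coordinates are smooth on $\mathcal B$. Hence $\partial g/\partial x_a$ is nonsingular. ∎

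### C. The Gain's Sparsity Pattern

The gains computed in [1] have the same pattern as (11), and the cause is left open there. A symmetry argument of the standard kind [19] accounts for this pattern.

The triple $(A_d,B_d,G_d)$ splits into $2G$ uncoupled blocks, namely $(\delta_i,\omega_i,T_{Mi})$ and $E'_i$ for each machine. Let $\Sigma_x$ and $\Sigma_u$ reverse the signs of the states and inputs of any selection of blocks. If $H^\top H$ is diagonal, then $(X,W)\mapsto(\Sigma_xX\Sigma_x,\Sigma_uW\Sigma_x)$ preserves both (10) and $\|W\|_2$. By convexity, the average over all selections is feasible and does not increase $\|W\|_2$. This average is block diagonal, so its gain has the pattern of (11), whatever the network topology.

## V. Summary and Future Directions

For the model of [1], arbitrarily fast loads in a compact convex set can be followed exactly when the frozen network equations have a regular branch over that set. A decentralized linear law reaches this limit. Under the hypotheses of Theorem 4, its norm has the optimal order.

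As in [1], the inputs are unconstrained and rotor angles are measured against a common synchronous reference. The required gains can be large, and no simulations are reported here. Natural next questions are *(i)* the exact limit under prescribed actuator and ramp-rate bounds, *(ii)* the effect of delays and unmodeled turbine dynamics, and *(iii)* whether nonlinear feedback can improve the exponent $4/3$.

## References

[1] S. A. Nugroho and A. F. Taha, "Load and renewable-following control of linearization-free differential algebraic equation power system models," arXiv:2104.05957.

[2] D. D. Šiljak, D. M. Stipanović, and A. I. Zečević, "Robust decentralized turbine/governor control using linear matrix inequalities," *IEEE Trans. Power Syst.*, vol. 17, 2002.

[3] G. Lu and D. W. C. Ho, "Generalized quadratic stability for continuous-time singular systems with nonlinear perturbation," *IEEE Trans. Autom. Control*, vol. 51, 2006.

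[4] M. Nadeem, M. Bahavarnia, and A. F. Taha, "Robust feedback control of power systems with solar plants and composite loads," arXiv:2310.00744.

[5] H. D. Nguyen, T. L. Vu, J.-J. Slotine, and K. Turitsyn, "Contraction analysis of nonlinear DAE systems," arXiv:1702.07421.

[6] E. Jensen *et al.*, "Certifying stability and performance of uncertain differential-algebraic systems: A dissipativity framework," arXiv:2308.08471.

[7] W. Dib, R. Ortega, A. Barabanov, and F. Lamnabhi-Lagarrigue, "A 'globally' convergent controller for multi-machine power systems using structure-preserving models," *IEEE Trans. Autom. Control*, vol. 54, 2009.

[8] P. Yang, L. Yang, and F. Liu, "Decentralized and equilibrium-set-oriented stability analysis and control for power systems," arXiv:2609.00497.

[9] A. A. B. Albustami, A. F. Taha, and T. T. Johnson, "Power system CBFs," arXiv:2606.02949.

[10] M. H. Kazma *et al.*, "Safe control of semi-explicit differential-algebraic systems: Control barrier functions with SOS verification," arXiv:2610.09634.

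[11] I. A. Hiskens and D. J. Hill, "Energy functions, transient stability and voltage behaviour in power systems with nonlinear loads," *IEEE Trans. Power Syst.*, vol. 4, 1989.

[12] V. Venkatasubramanian, H. Schättler, and J. Zaborszky, "Dynamics of large constrained nonlinear systems: A taxonomy theory," *Proc. IEEE*, vol. 83, 1995.

[13] Y. Song, D. J. Hill, T. Liu, and X. Zhang, "Impasse surface of differential-algebraic power system models: An interpretation based on admittance matrices," arXiv:2007.03418.

[14] H. Khalil and A. Saberi, "Decentralized stabilization of nonlinear interconnected systems using high-gain feedback," *IEEE Trans. Autom. Control*, vol. 27, 1982.

[15] J. C. Willems, "Almost invariant subspaces: An approach to high gain feedback design, Part I," *IEEE Trans. Autom. Control*, vol. 26, 1981.

[16] C. Zhao, E. Mallada, and F. Dörfler, "Distributed frequency control for stability and economic dispatch in power networks," *Proc. Amer. Control Conf.*, 2015.

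[17] S. Bolognani and S. Zampieri, "On the existence and linear approximation of the power flow solution in power distribution networks," *IEEE Trans. Power Syst.*, vol. 31, 2016.

[18] C. Wang, A. Bernstein, J.-Y. Le Boudec, and M. Paolone, "Explicit conditions on existence and uniqueness of load-flow solutions in distribution networks," *IEEE Trans. Smart Grid*, vol. 9, 2018.

[19] K. Gatermann and P. A. Parrilo, "Symmetry groups, semidefinite programs, and sums of squares," *J. Pure Appl. Algebra*, vol. 192, 2004.

[20] S. Boyd, L. El Ghaoui, E. Feron, and V. Balakrishnan, *Linear Matrix Inequalities in System and Control Theory*. SIAM, 1994.

## Appendix A. Proof of Theorem 1

We use the strict S-lemma [20]. Let $S_0$ and $S_1$ be symmetric, with $z^\top S_1z>0$ for some $z$. If $z^\top S_0z<0$ whenever $z\ne0$ and $z^\top S_1z\ge0$, then $S_0+\tau S_1\prec0$ for some $\tau\ge0$.

**(a) The algebraic bound.** If $A_az=0$ with $z\ne0$, then $(0,z,0,0)$ is admissible and violates the first inequality of (9). If $A_a$ is nonsingular but $\Pi\not\succ0$, some $w_a\ne0$ satisfies $\|H_a^aZw_a\|_2\ge\|w_a\|_2$. Then $Zw_a\ne0$, and $(0,-Zw_a,0,w_a)$ gives the same violation. So condition 1 is necessary.

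Under condition 1, the constraints on $(\check x_a,w_a)$ are exactly

$$
\check x_a=-Zw_a,\qquad w_a^\top\Pi w_a\le\|H_d^a\check x_d\|_2^2.
$$

They imply the first inequality of (9). For fixed $\check x_d$, the maximum of $\|H_a^d\check x_a\|_2$ under these constraints is $\gamma\|H_d^a\check x_d\|_2$. Hence $(\check x_d,w_d)$ is part of an admissible quadruple if and only if $\|w_d\|_2\le\|H\check x_d\|_2$.

**(b) The LMI.** Put $\tilde A=E_d^{-1}A_c$ and $\tilde G=E_d^{-1}G_d$. If (9) holds and $H\ne0$, the S-lemma gives $\tau\ge0$ such that

$$
\begin{bmatrix}P\tilde A+\tilde A^\top P+\tau H^\top H&P\tilde G\\ *&-\tau I\end{bmatrix}\prec0.
$$

If $H=0$, this holds for large $\tau$. In either case $\tau>0$. Replacing $P$ by $P/\tau$ and taking a Schur complement gives

$$
P\tilde A+\tilde A^\top P+P\tilde G\tilde G^\top P+H^\top H\prec0.\tag{15}
$$

Conversely, (15) and Young's inequality give the second inequality of (9) for a multiple of $P$. Finally, put $X=P^{-1}$ and $W=K_dX$. Congruence with $XE_d^\top$ and a Schur complement show that (15) is equivalent to (10).

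**(c) Comparison with [1].** Suppose that (8) holds, and put $U=Q^{-1}$ and $P=Q_1^{-\top}E_d\succ0$. For an admissible quadruple, $w=(w_d,w_a)$ satisfies $\|w\|_2^2\le\check x^\top\bar H\check x$, and the lower block of $\hat A\check x+\hat Gw$ vanishes. Therefore

$$
\begin{aligned}
2\check x_d^\top PE_d^{-1}(A_c\check x_d+G_dw_d)&=2\check x^\top U^\top(\hat A\check x+\hat Gw)\\
&\le\check x^\top\big(U^\top\hat A+\hat A^\top U+\bar\epsilon U^\top\hat G\hat G^\top U+\bar\epsilon^{-1}\bar H\big)\check x\\
&\le-c_1\|\check x\|_2^2
\end{aligned}
$$

for some $c_1>0$. The left side is at least $-c_2\|\check x_d\|_2\|\check x\|_2$ for some $c_2$. Hence $\|\check x\|_2\le(c_2/c_1)\|\check x_d\|_2$, and (9) follows after scaling $P$. ∎

## Appendix B. Proof of Theorem 3

Two lemmas are needed.

**Lemma 1.** *Two branches over a connected set coincide if they agree at one point. A branch over a compact set extends to a smooth branch over an open neighborhood.*

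*Proof.* By the implicit function theorem, the projection $\pi:\mathcal M\ni(y,x_a,q)\mapsto(y,q)$ is a local diffeomorphism. The set on which two branches agree is therefore open as well as closed.

For the extension, note that $\pi$ is injective on the compact graph of the branch. Suppose it were injective on no neighborhood of this graph. There would be points $z_n\ne z'_n$ with $\pi(z_n)=\pi(z'_n)$ that converge, along a subsequence, to points of the graph. The two limits must coincide, which contradicts local injectivity. The inverse of $\pi$ on a suitable neighborhood gives the extension. ∎

With $K_d=K(\kappa)$, the linear system $\dot{\check x}_d=A_c\check x_d+G_dw$ splits into $2G$ blocks, each driven by one entry of $w$. For a given machine, let $h_\delta,h_\omega,h_E,h_T$ be the scalar impulse responses of its four states.

**Lemma 2.** *There are $\kappa_0\ge1$ and $\beta$, depending only on $\alpha$ and $\mathcal P$, such that the following holds for $\kappa\ge\kappa_0$. The eigenvalues of $A_c$ have real parts at most $-\alpha-\frac12$, and*

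$$
\int_0^\infty e^{\alpha t}\big(|h_\delta|+|h_E|\big)dt\le\frac\beta{\kappa^3},\qquad\int_0^\infty|h_\omega|\,dt\le\frac\beta\kappa,\qquad\int_0^\infty|h_T|\,dt\le\beta\kappa.\tag{16}
$$

*If $w=0$, then $\check E'_i(t)=e^{-\mu_it}\check E'_i(0)$ with $\mu_i>0$, and*

$$
\|\check\delta(t)-e^{-\lambda t}\check\delta(0)\|_\infty\le\beta\kappa^{-2}\|\check x_d(0)\|_\infty.\tag{17}
$$

*Proof.* Drop the machine index and put $\tau=T_{CH}$. All estimates are for $\kappa\to\infty$, uniformly on $\mathcal P$.

For the exciter, $\mu=(x_d/x'_d+\kappa^3)/T'_{d0}$ and $h_E=\frac{x_d-x'_d}{x'_dT'_{d0}}e^{-\mu t}$. This gives the claims about $E'$.

The mechanical block has characteristic polynomial

$$
\chi(s)=(Ms^2+Ds)(\tau s+1+\kappa)+s/R_D+\kappa^4(s+\lambda).
$$

Its transfer functions to $\check\delta$ and $\check T_M$ are

$$
-\frac{\tau s+1+\kappa}{\chi(s)}\qquad\text{and}\qquad\frac{s/R_D+\kappa^4(s+\lambda)}{\chi(s)}.
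$$

On $|s+\lambda|\le1$ we have $\chi(s)=\kappa^4(s+\lambda)+O(\kappa)$. A sign change therefore gives a real root $-\ell$ with $\ell=\lambda+O(\kappa^{-3})$, and $\ell\ge\alpha+\frac12$ for large $\kappa$. Factor

$$
\chi(s)=M\tau(s+\ell)\big((s+\ell+a)^2+\nu^2\big),
$$

with $a$ and $\nu^2$ real. The quadratic and constant coefficients give

$$
3\ell+2a=\frac{1+\kappa}\tau+\frac DM,\qquad M\tau\ell\big((\ell+a)^2+\nu^2\big)=\lambda\kappa^4.
$$

Thus $a=\kappa/(2\tau)+O(1)$ and $\nu^2=\kappa^4/(M\tau)+O(\kappa^2)$. This proves the eigenvalue claim.

Let $I(t)=\int_0^te^{(-a+\mathrm j\nu)t'}dt'$, so that $|I(t)|\le2/\nu$. Define

$$
\psi(t)=\nu^{-1}e^{-(\ell+a)t}\sin\nu t,\qquad\phi(t)=\nu^{-1}e^{-\ell t}\operatorname{Im}I(t).
$$

Their Laplace transforms are $M\tau(s+\ell)/\chi$ and $M\tau/\chi$, and

$$
\int_0^\infty e^{\alpha t}|\psi|\,dt\le\frac1{a\nu}=O(\kappa^{-3}),\qquad\int_0^\infty e^{\alpha t}|\phi|\,dt\le\frac4{\nu^2}=O(\kappa^{-4}).
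$$

The three mechanical bounds in (16) now follow.

- We have $h_\delta=-(\psi+c_0\phi)/M$ with $c_0=(1+\kappa)/\tau-\ell=O(\kappa)$.
- The response $h_T$ is a combination of $\psi$ and $\phi$ with coefficients $O(\kappa^4)$.
- We have $h_\omega=\dot h_\delta$, where $|\dot\psi|\le2e^{-at}$ for large $\kappa$ and $\dot\phi=\psi-\ell\phi$.

For $w=0$, the factorization of $\chi$ gives

$$
\check\omega+\ell\check\delta=e^{-(\ell+a)t}\operatorname{Re}(ze^{\mathrm j\nu t})
$$

for some $z\in\mathbb C$. The initial value and initial derivative of the left side are $O(\|\check x_d(0)\|_\infty)$, because the swing equation does not contain $\kappa$. Since $(\ell+a)/\nu\to0$, also $|z|=O(\|\check x_d(0)\|_\infty)$. Integration gives

$$
\check\delta(t)=e^{-\ell t}\big(\check\delta(0)+\operatorname{Re}(zI(t))\big).
$$

Now (17) follows from $|I|=O(\kappa^{-2})$ and $\sup_{t\ge0}|e^{-\ell t}-e^{-\lambda t}|=O(\kappa^{-3})$. ∎

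We now prove the four parts of the theorem. On $\zeta$, the deviation $\check x_d=x_d-x_d^k$ satisfies

$$
\dot{\check x}_d=A_c\check x_d+G_dw,\qquad w=\Phi(y,q)-\Phi(y^k,q^k),\tag{18}
$$

and $\|w\|_\infty\le\Delta$ while $y\in\mathcal Y_r$.

**(a)** Equation (18) is locally Lipschitz in the state, so it has a unique maximal solution with $y$ in the interior of $\mathcal Y_r$. The point

$$
\big(\delta^k+e^{-\lambda t}\check\delta(0),\ \{E_i'^k+e^{-\mu_it}\check E'_i(0)\}\big)
$$

belongs to $\mathcal Y$, since $\mathcal Y_\delta$ is convex and $\mathcal Y_E$ is a box. By (16) and (17), its distance from $y(t)$ is at most $\beta(\rho\kappa^{-2}+\Delta\kappa^{-3})<r$. Hence $y$ stays a fixed distance from the boundary of $\mathcal Y_r$. Since $A_c$ is Hurwitz and $w$ is bounded, $x_d$ is uniformly bounded. The solution is therefore global.

**(b)** Equilibria of (18) correspond bijectively to fixed points of

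$$
y\mapsto y^k+\Gamma\big(\Phi(y,q^e)-\Phi(y^k,q^k)\big),\qquad\Gamma:=-CA_c^{-1}G_d.
$$

The matrix $\Gamma$ is diagonal, with entries $\int h_\delta$ and $\int h_E$, so $\|\Gamma\|_\infty\le\beta\kappa^{-3}$. By (13), the map sends the compact convex set $\mathcal Y_r$ into itself and has Lipschitz constant at most $\frac12$. It has exactly one fixed point. The first equation of (1) gives $\omega^e=\omega_0\mathbf 1$.

**(c)** Put $e=x_d-x_d^e$. Then $\dot e=A_ce+G_d\tilde w$, where

$$
\|\tilde w\|_\infty\le L\|Ce\|_\infty+L_q\|q-q^e\|_\infty
$$

and $L_q$ bounds $\|\partial\Phi/\partial q\|_\infty$ on $\mathcal Y_r\times\mathcal Q$. Write $[z]_t=\sup_{t'\le t}e^{\alpha t'}\|z(t')\|_\infty$. By Lemma 2, $\|e^{A_ct}\|_\infty\le c_1e^{-(\alpha+1/4)t}$ for some $c_1$. Variation of constants and (16) give

$$
[Ce]_t\le c_1\|e(0)\|_\infty+\beta\kappa^{-3}\big(L[Ce]_t+L_q[q-q^e]_t\big).
$$

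Since $\beta\kappa^{-3}L\le\frac12$, both $[Ce]_t$ and $[\tilde w]_t$ are bounded by a constant times $\|e(0)\|_\infty+[q-q^e]_t$. A second use of variation of constants gives the same bound for $[e]_t$. As $\zeta$ is Lipschitz on $\mathcal Y_r\times\mathcal Q$, (14) follows.

**(d)** Apply (16) to (18) with zero initial state. ∎

## Appendix C. Proofs of Theorem 2 and Corollary 1

**(a) Statement 1 implies 3, and 3 implies 2.** Apply Theorem 3 with $\mathcal Y=\{y^k\}$ and $\rho=0$. The graph of $\zeta$ over $\mathcal Y_r\times\mathcal Q$ is the required compact set. Continuous solutions cannot leave the branch, so they are unique. This gives statement 3. Under (11), bounded states give bounded inputs, so statement 3 implies statement 2.

**(b) Statement 2 implies 1.** We show that $(y^0,x_a^0)\in\mathcal S$ for any state $x^0$ that withstands $\mathcal Q$.

By (1), all solutions in Definition 2 satisfy $\|\dot y\|_\infty\le c_1$ for a common $c_1$. Let $c_2$ bound the norm of $(\partial g/\partial x_a)^{-1}\,\partial g/\partial(y,q)$ on $\mathcal K$. Along a continuous path in $\mathcal K$, the variable $x_a$ is locally a smooth function of $(y,q)$. If $(y,q)$ has Lipschitz constant $c$ along the path, then $x_a$ has Lipschitz constant $c_2c$.

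Fix $q^*\in\mathcal Q$, and put $q_\sigma=q^k+\sigma(q^*-q^k)$ for $\sigma\in[0,1]$. For $n\ge1/t_1$, apply the ramp $q(t)=q_{\min(nt,1)}$ and rescale the resulting solution:

$$
y_n(\sigma)=y(\sigma/n),\qquad z_n(\sigma)=x_a(\sigma/n).
$$

Then $\|y_n-y^0\|_\infty\le c_1/n$, and the $z_n$ are uniformly Lipschitz. By the Arzelà–Ascoli theorem, a subsequence converges to a continuous $z$ with

$$
z(0)=x_a^0,\qquad(y^0,z(\sigma),q_\sigma)\in\mathcal K\quad(0\le\sigma\le1).\tag{19}
$$

Local injectivity of $\pi$ shows that (19) has only one continuous solution. Its Lipschitz constant is at most $c_2\operatorname{diam}_\infty\mathcal Q$. Define $\zeta(y^0,q^*):=z(1)$, so that $\zeta(y^0,q^k)=x_a^0$.

It remains to check continuity. If $q_n^*\to q^*$, the corresponding paths are uniformly Lipschitz, and every subsequential limit solves (19) for $q^*$. By uniqueness, $\zeta(y^0,q_n^*)\to\zeta(y^0,q^*)$. Thus $\zeta$ is a branch, and Theorem 2 is proved.

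**(c) Necessity in Corollary 1.** Consider the trajectory for $q\equiv q^k$, and fix $t_0\ge0$. By causality, every load that equals $q^k$ until $t_0$ leads to the same state $x(t_0)$. This state withstands $\mathcal Q$, so $(y(t_0),x_a(t_0))\in\mathcal S$ by part (b).

The set $\mathcal K$ is the same for all $t_0$. Letting $t_0\to\infty$ in (19), again by Arzelà–Ascoli, shows that (19) is solvable from $(y^k,x_a^k)$ for every $q^*$. The end of part (b) then places this pair in $\mathcal S$. The trajectory together with its limit is the required path.

**(d) Sufficiency in Corollary 1.** Cover a connecting path in $\mathcal S$ by the extensions from Lemma 1. By compactness, there are points $(y^{(l)},x_a^{(l)})$, $0\le l\le m$, leading from the initial pair to the target, and branches $\zeta_l$ over $\mathcal Y^{(l)}\times\mathcal Q$, $1\le l\le m$, with two properties:

- $\mathcal Y^{(l)}$ is a closed cube whose interior contains $y^{(l-1)}$ and $y^{(l)}$.
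- The points with indices $l-1$ and $l$ both lie on $\zeta_l(\cdot,q^k)$.

By Lemma 1, $\zeta_l=\zeta_{l+1}$ on $(\mathcal Y^{(l)}\cap\mathcal Y^{(l+1)})\times\mathcal Q$. Each point defines a schedule $x^{(l)}$: take $\omega=\omega_0\mathbf 1$ and $T_M=T_r=P_G$, and solve the third equation of (1) for $E_{fd}$.

Choose common bounds $r,L,\Delta$ for these finitely many branches, and put $\rho=\kappa^{3/2}$. For large $\kappa$, condition (13) holds and $x^0$ is an allowed initial state for the first schedule. After a time $t$ under schedule $l$, Lemma 2 gives

$$
\|y-y^{(l)}\|_\infty\le\beta\Delta\kappa^{-3}+c\rho e^{-\alpha t},\qquad\|x_d-x_d^{(l)}\|_\infty\le\beta\Delta\kappa+c\rho e^{-\alpha t},
$$

where $c$ does not depend on the load. Wait until $c\rho e^{-\alpha t}\le\kappa^{-3}$. If $\kappa$ is large enough, then $y\in\mathcal Y^{(l)}\cap\mathcal Y^{(l+1)}$ and $\|x_d-x_d^{(l+1)}\|_\infty\le\rho$. Theorem 3 therefore applies to the next schedule. After the last update, (14) gives $x(t)\to x^k$ for $q\equiv q^k$. ∎

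## Appendix D. Proof of Theorem 4

For an arbitrary gain, write the closed-loop torque equation as

$$
\dot{\check T}_M=F_1\check\delta+F_2\check\omega+F_3\check E'+F_4\check T_M.
$$

The matrix $F=[F_1\ F_2\ F_3\ F_4]$ satisfies $\|F\|_2\le c(1+\|K_d\|_2)$, with $c$ depending only on $\mathcal P$. It is therefore enough to bound $\|F\|_2$ from below. Let $M$ and $D$ now be the diagonal inertia and damping matrices, and let $\underline m\le M_i\le\bar m$ on $\mathcal P$.

**Lemma 3.** *There are $c,\varepsilon_0>0$, depending only on $\mathcal P$, with the following property. Let $0<\varepsilon\le\varepsilon_0$. Suppose that for every $s$ with $\operatorname{Re}s>0$ and every unit vector $p\in\mathbb C^G$, there are $d,e,z,\tilde p\in\mathbb C^G$ with $\|d\|_2,\|e\|_2\le\varepsilon$, $\|\tilde p-p\|_2\le\frac14$ and*

$$
(s^2M+sD)d=z-\tilde p,\qquad sz=(F_1+sF_2)d+F_3e+F_4z.\tag{20}
$$

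*Then $\|F\|_2\ge c\varepsilon^{-4/3}$.*

*Proof.* Put $\eta=\|F\|_2$. We first show that low frequencies limit $F_4$. Take $p$ with $\|F_4p\|_2=\|F_4\|_2$, and let $s\downarrow0$. Then $z-\tilde p\to0$, and the second equation of (20) gives $\limsup\|F_4\tilde p\|_2\le2\eta\varepsilon$. Since $\|F_4\tilde p\|_2\ge\frac34\|F_4\|_2$,

$$
\|F_4\|_2\le3\eta\varepsilon.\tag{21}
$$

Next, let $p$ be a unit left eigenvector of $F_2M^{-1}$, so that $p^*F_2=\mu p^*M$ with $|\mu|\le\eta/\underline m$. From (20),

$$
\tilde p=(F_2-s^2M-sD)d+s^{-1}(F_1d+F_3e+F_4z).
$$

For $|s|\ge1$ we also have $\|z\|_2\le\frac54+(\bar m+\|D\|_2)\varepsilon|s|^2$. Multiplying by $p^*$ and using (21) gives

$$
\frac34\le\bar m\varepsilon|s^2-\mu|+c_1\Big(\varepsilon|s|+\frac{\eta\varepsilon}{|s|}+\eta\varepsilon^2|s|\Big),\tag{22}
$$

where $c_1$ depends only on $\mathcal P$. By continuity, (22) holds for all $|s|\ge1$ with $\operatorname{Re}s\ge0$.

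Put $\sigma=(8\bar m\varepsilon)^{-1/2}$, which is at least $1$ for small $\varepsilon$. If $|\mu|\le\sigma^2$, take $s=\sigma$. Otherwise take a square root $s$ of $\mu$ with $\operatorname{Re}s\ge0$. In both cases the first term on the right of (22) is at most $\frac14$, and

$$
\sigma\le|s|\le\sigma+\sqrt{\eta/\underline m}.
$$

If $\eta\le c\varepsilon^{-4/3}$ with $c\le1$, then (22) yields

$$
\tfrac12\le c_1c^{3/2}\underline m^{-1/2}+O(\varepsilon^{1/6}).
$$

This is false when $c$ and $\varepsilon_0$ are small enough. ∎

We now prove the theorem, taking $\alpha=1$ in (11). Note that $\|K(\kappa)\|_2=O(\kappa^4)$, independently of $G$.

**(a)** Theorem 3(d), with $\kappa$ of order $\varepsilon^{-1/3}$, gives the upper bound.

For the lower bound, the rank condition provides a smooth right inverse of $\Phi_P(y^k,\cdot)$, with values in $\mathcal Q$, on a closed Euclidean ball with some center $P^*$ and radius $a>0$. Fix $s=\sigma+\mathrm j\nu$ with $\sigma>0$, and a unit vector $p\in\mathbb C^G$. Choose four load signals along which $\Phi_P(y^k,q(t))$ equals

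$$
P^*\pm a\operatorname{Re}(pe^{\mathrm j\nu t}),\qquad P^*\pm a\operatorname{Im}(pe^{\mathrm j\nu t}).
$$

Take a gain admitted in the definition of $k_*(\varepsilon)$, and call the four solutions $x^{R\pm}$ and $x^{I\pm}$. Along each, $P_G$ differs from the displayed value by at most $L\varepsilon$ in $\|\cdot\|_\infty$. Form the combination

$$
\frac{(x^{R+}-x^{R-})+\mathrm j(x^{I+}-x^{I-})}{2a}.
$$

Its dynamic part starts at zero, and it satisfies the linear deviation equations for angle, speed and torque. Its $\delta$ and $E'$ components have Euclidean norm at most $\varepsilon':=\sqrt{2G}\,\varepsilon/a$. Its $P_G$ component is within $L\varepsilon'$ of $pe^{\mathrm j\nu t}$.

The speed and torque components are bounded as well. Indeed, the linear system with state $(\delta,\omega,T_M)$ has bounded inputs $(P_G,E')$ and is observable from the bounded output $\delta$.

We may therefore take Laplace transforms at $s$ and multiply by $\sigma$. This gives (20) with $\|d\|_2,\|e\|_2\le\varepsilon'$ and $\|\tilde p-p\|_2\le L\varepsilon'$. For small $\varepsilon$, Lemma 3 applies with $\varepsilon'$ and proves the lower bound.

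If each machine uses only its own states, choose a machine whose component of $\Phi_P(y^k,\cdot)$ is nonconstant on $\mathcal Q$. That component has a nonzero derivative at some relative interior point. The same argument applies to this machine alone, with $G=1$.

**(b)** By Appendix A, a gain is given by (10) exactly when (15) has a solution $P\succ0$. By the bounded real lemma [20], this is equivalent to $A_c$ being Hurwitz with

$$
\sup_{\operatorname{Re}s\ge0}\|C(sI-A_c)^{-1}G_d\|_2<1/\Lambda.
$$

For $K(\kappa)$, this transfer matrix is diagonal, and (16) bounds its entries by $\beta\kappa^{-3}$. Any $\kappa\ge\kappa_0$ with $\kappa^3>\beta\Lambda$ is therefore feasible, which gives the upper bound.

For any feasible gain, let $d,e,z$ be the $\delta$, $E'$ and $T_M$ components of $(sI-A_c)^{-1}G_d(p,0)$. They satisfy the hypotheses of Lemma 3 with $\tilde p=p$ and $\varepsilon=1/\Lambda$. This gives the lower bound. ∎
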